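# On the Limits of Linear Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control expresses the trajectory of one unit as a linear combination of the trajectories of others. Agarwal, Shah, Shen and Song showed that, when outcomes are $\zeta$-Hölder functions of a $K$-dimensional time factor, all but a few units have such a combination that is accurate in every period. Their argument requires $\zeta>K$ and loses a factor of the approximate rank in accuracy. We study how far it can be improved.

At a fixed small tolerance $\epsilon$, the panel has approximate rank at most $(C/\epsilon)^{K/\zeta}$. We show that, for large $K$, the number of units with no $\epsilon$-accurate synthetic control can nevertheless be $\exp\{(c/\epsilon)^{K/(2\zeta)}\}$. Up to constants and the factor two in the top exponent, unrestricted linear weights then guarantee no more than copying a single donor. The examples are built from multivariate polynomials over a tower of finite fields.

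In fixed dimension, the worst-case error with $m$ units is $m^{-\chi(s)+o(1)}$, where $s=\zeta/K$ and $s-\frac12\le\chi(s)\le\sqrt{s^2+\frac14}-\frac12$. Thus the lost factor can be reduced to the square root of the rank, and no smaller power works for all $\zeta>K$. As $s\to0$, we have $\chi(s)\le s^{(1-o(1))/s}$.

## 1 Introduction

Synthetic control (SC) methods [2, 3] estimate the untreated trajectory of a target unit by a weighted sum of donor trajectories. Most analyses begin by assuming that suitable weights exist. In their study of principal component regression (PCR), Agarwal, Shah, Shen and Song [1] derived this assumption from a nonlinear factor model. Smoothness makes the panel entrywise close to a matrix of rank $r$, and at most $r$ columns of such a matrix lie outside the span of the others.

The weights amplify the approximation error, however, so the resulting bound is useful only when the smoothness exceeds the latent dimension. One might expect a better argument to remove this restriction, and for errors averaged over time it does. For the period-by-period guarantee stated in [1], we show that the amplification is real. It can raise the number of units without a synthetic control from exponential to doubly exponential in the latent dimension.

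### 1.1 Problem Statement

**Latent variable model.** We use the model of [1, Sections 3.2.4 and 4.2], with $N$ periods and $m$ units. Fix $\zeta,\mathcal L>0$, let $\ell$ be the largest integer strictly below $\zeta$, and put $s=\zeta/K$.

**Property 1.1.** *The matrix $A\in\mathbb R^{N\times m}$ has entries $A_{ij}=g(\theta_i,\rho_j)$, with $\theta_i,\rho_j\in[0,1)^K$. Each $f_j=g(\cdot,\rho_j)$ is bounded by $1$ in absolute value and satisfies*

$$\sum_{|\kappa|=\ell}\frac1{\kappa!}\,|\partial^\kappa f_j(x)-\partial^\kappa f_j(x')|\le\mathcal L\,\|x-x'\|_\infty^{\zeta-\ell}\quad\text{for all }x,x'\in[0,1)^K.\tag{1}$$

We call such a matrix a *panel*. As in [1], no regularity in $\rho$ is assumed, so the $f_j$ may be any functions satisfying these two conditions.

We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. Unless stated otherwise, constants $c,C>0$ depend only on $\zeta$ and $\mathcal L$, and not on $K$.

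**Approximate rank.** Split $[0,1)^K$ into cubes of side $1/b$, for an integer $b\ge1$, and replace each $f_j$ by its Taylor polynomial of degree $\ell$ on each cube. This gives ([4]; [1, Proposition 3.3])

$$A=A^{\rm lr}+E,\qquad\operatorname{rank}A^{\rm lr}\le\tbinom{K+\ell}{\ell}b^K\le((\ell+1)b)^K,\qquad\|E\|_\infty\le\mathcal Lb^{-\zeta}.\tag{2}$$

The rank at accuracy $\epsilon\le1$ is therefore at most $(C/\epsilon)^{K/\zeta}$.

**Goal.** The best linear synthetic control for unit $j$ has error

$$\operatorname{err}_j(A)=\min_\beta\,\max_{i\le N}\Big|A_{ij}-\sum_{k\ne j}\beta_kA_{ik}\Big|.$$

The weights are unconstrained and may depend on the whole noiseless panel. A prescribed unit can always be unlike the rest, so the question is how many units can be exceptional at once. Define

$$M(\epsilon)=\sup_A\#\{j:\operatorname{err}_j(A)>\epsilon\},\qquad\mathcal E(m)=\sup_{A\text{ with }m\text{ units}}\ \min_j\operatorname{err}_j(A),$$

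where $A$ ranges over panels. Deleting units cannot decrease the errors of the others. Hence $M(\epsilon)\ge m$ if and only if $\mathcal E(m)>\epsilon$.

For $\zeta>K$, Proposition 4.1 of [1] and the discussion preceding it give error $O(\delta^{\zeta-K})$ outside a set of $O(\delta^{-K})$ units. In our notation, this is the rate $m^{-(s-1)}$. The standard example of disjoint bumps gives $\mathcal E(m)\ge cm^{-s}$, and we know of no stronger lower bound for this model.

### 1.2 Contributions

**Doubly exponentially many exceptions.** For fixed small $\epsilon$ and large $K$, we prove that $\log\log M(\epsilon)$ has order $(K/\zeta)\log(1/\epsilon)$ (Theorem 3.1). The rank bound would suggest this order for $\log M(\epsilon)$.

**The rate in fixed dimension.** We show that $\mathcal E(m)$ has an exponent $\chi(s)$ depending only on $s$, and that $\chi(s)<s$ for every $s$. We determine it to within $1/(8s)$ and show that it is super-exponentially small in $1/s$ (Theorem 3.2). For Lipschitz functions of twenty variables, the rank at accuracy $\epsilon$ is $O(\epsilon^{-20})$, whereas $M(\epsilon)\ge\epsilon^{-80{,}000{,}000}$ for all small $\epsilon$.

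**The role of linearity.** The lower bounds persist when units and periods are sampled i.i.d. (Corollary 4.1). For $\zeta\le1$, Lipschitz nonlinear functions of the donors leave only $(C/\epsilon)^{2K/\zeta}$ exceptions (Proposition 4.1).

### 1.3 Organization of Paper

Section 2 reduces the problem to factorizing the identity matrix and states the main construction. Section 3 gives the bounds on $M$ and $\mathcal E$, and Section 4 applies them to SC estimators. Appendix A compares our results with earlier work. The remaining appendices contain the proofs.

## 2 Factorizing the Identity

**Cost of a matrix.** Call a factorization $B=PQ$ *admissible* if every row of $P$ has $\ell_1$-norm at most one. The inner dimension may be any finite number. The *cost* of $B$ is

$$\nu(B)=\inf_{B=PQ\text{ admissible}}\Big(\sum_i\|Q_{i,\cdot}\|_\infty^{1/s}\Big)^s.$$

**Intuition.** The rows of $Q$ will be the periods of a panel. A Hölder bump of height $\alpha$ occupies volume about $\alpha^{1/s}$, so the sum measures the room that these periods need in the latent cube. If $PQ=I_m$, then row $j$ of $P$ is a contrast over time that detects unit $j$ and annihilates every other unit.

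**Lemma 2.1.** *The cost is absolutely homogeneous and has the following properties.*

*(a) If $B$ has at most $k$ distinct rows, then $\|B\|_\infty\le\nu(B)\le k^s\|B\|_\infty$.*

*(b) The cost does not increase if rows or columns are deleted, permuted or repeated. Nor does it increase under left multiplication by a matrix whose rows have $\ell_1$-norm at most one.*

*(c) With $\tau=1/(1+s)$, we have $\nu(\sum_nB_n)^\tau\le\sum_n\nu(B_n)^\tau$ for finite sums and for entrywise convergent series. In particular, if $d$ matrices each cost at most $a$, then their sum costs at most $d^{1+s}a$ and their average at most $d^sa$.*

*(d) $\nu(B\otimes B')\le\nu(B)\nu(B')$.*

### 2.1 Connecting the Cost to Synthetic Controls

**Proposition 2.1.** *There are constants $c_0=c_0(\zeta,\mathcal L)\in(0,1]$ and $C'=C'(\zeta,\mathcal L,K)$ such that, for $m\ge2$,*

$$\frac{c_0}{\nu(I_m)}\le\mathcal E(m)\le\frac{C'(\log m)^{1+s}}{\nu(I_m)}.$$

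*The lower bound is witnessed by a panel with $2m$ periods.*

Lemma 2.1 and Proposition 2.1 are proved in Appendix B.

### 2.2 Connecting the Cost to Polynomial Codes

The trivial factorization gives $\nu(I_m)\le m^s$, which is the example of disjoint bumps. Our main construction is far cheaper.

**Proposition 2.2.** *Let $t\ge1$ and $D\ge2$ be integers, and let $q\ge2$ and $\sigma\ge1$ be powers of two. Put $w=t-1+2D$, and suppose that $sw\le1-\gamma$ for some $\gamma>0$. Then, for $m=q^{D^t}$,*

$$\nu(I_m)\le C_\gamma\,(q^D\sigma^w)^s\Big(1+\frac{tD}{\sigma}\Big),$$

*where $C_\gamma\ge1$ depends only on $\gamma$.*

*Interpretation.* The agreement matrix of any good error-correcting code is a cheap approximation to $I_m$. This alone proves nothing, because that matrix has low rank and large weights can exploit it. The approximation must be corrected to equal $I_m$ exactly, through corrections that are all cheap.

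We index units by polynomials in $t$ variables and enlarge the set of evaluation points one coordinate at a time. Each correction then involves only restrictions to axis-parallel lines. A restriction has $D$ coefficients, although the polynomial has $D^t$. The proof is in Appendix C.

## 3 Main Results

### 3.1 What Low Rank Guarantees

Let $\mathcal E_{\rm rms}(m)$ be defined like $\mathcal E(m)$, with the maximum over periods replaced by the root mean square.

**Proposition 3.1.** *For all $K\ge1$ and $m\ge2$,*

$$cm^{-s}\le\mathcal E_{\rm rms}(m)\le Cm^{-s}\qquad\text{and}\qquad\mathcal E(m)\le Cm^{1/2-s}.$$

These bounds are known in substance from the theory of reduced bases [5, 6], and they serve as our baseline. Appendix D gives a short proof.

### 3.2 Growing Latent Dimension

**Theorem 3.1.** *There are $c,C>0$, depending only on $\zeta$ and $\mathcal L$, such that for every $\epsilon\in(0,c)$ and all $K\ge K_0(\epsilon,\zeta,\mathcal L)$,*

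$$\exp\big\{(c/\epsilon)^{K/(2\zeta)}\big\}\le M(\epsilon)\le\exp\big\{(C/\epsilon)^{K/\zeta}\big\}.$$

*The upper bound holds even if each synthetic control must be a single donor with weight one.*

*Interpretation.* The upper bound is the classical entropy count [7]: among that many Hölder functions, two are nearly equal. The lower bound says that arbitrary linear combinations can save at most a factor two in the top exponent, apart from constants.

Equivalently, fix a small tolerance and let the number of units $m$ grow. A latent dimension of order $\log\log m$ is necessary and sufficient for a panel in which *no* unit has a synthetic control. In mean square, Proposition 3.1 shows that the corresponding dimension has order $\log m$.

### 3.3 Fixed Latent Dimension

**Theorem 3.2.** *There is a function $\chi:(0,\infty)\to[0,\infty)$ such that, for fixed $\zeta,\mathcal L,K$,*

$$\mathcal E(m)=m^{-\chi(s)+o(1)}\qquad\text{as }m\to\infty.$$

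*(a) For every $s>0$,*

$$s-\frac12\le\chi(s)\le\sqrt{s^2+\frac14}-\frac12\le s-\frac12+\frac1{8s}.$$

*(b) If $v\ge0$ and $D\ge2$ are integers with $v+2D<1/s$, then $\chi(s)\le sD^{-v}$. Consequently, $\chi(s)\le s^{(1-o(1))/s}$ as $s\to0$.*

*Interpretation.* Consider replacing the error $\delta^{\zeta-K}$ of [1] by $\delta^{\zeta-aK}$, still with $O(\delta^{-K})$ exceptions. By Proposition 3.1 and part (a), this is possible for all $\zeta>K$ if and only if $a\ge1/2$. The lossless bound, $a=0$, fails for every $\zeta$ and $K$. The table compares the exponents.

| $s=\zeta/K$ | Exponent in [1] | Exponent of $\mathcal E_{\rm rms}$ | Range for $\chi(s)$ |
|---|---|---|---|
| $2$ | $1$ | $2$ | $[1.5,\ 1.562]$ |
| $1$ | none | $1$ | $[0.5,\ 0.619]$ |
| $1/2$ | none | $0.5$ | $[0,\ 0.208]$ |
| $1/10$ | none | $0.1$ | $[0,\ 1/320]$ |
| $1/20$ | none | $0.05$ | $[0,\ 1.2\times10^{-8}]$ |

The last two rows use $(v,D)=(5,2)$ and $(11,4)$. Both theorems are proved in Appendix E.

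### 3.4 Discussion

**Scope.** These are worst-case results about period-by-period error. They do not conflict with the mean-squared error bounds for PCR in [1]. They also use the freedom that Property 1.1 leaves in the unit factor. If $g$ were uniformly Lipschitz in $\rho$ as well, matching on $\rho$ would leave only $(C/\epsilon)^K$ exceptions.

**Remaining gaps.** We do not close the factor two in Theorem 3.1 or determine $\chi$ exactly. In particular, we do not know whether $\chi(s)>0$ for $s\le1/2$.

## 4 Consequences for Synthetic Controls

### 4.1 Randomly Sampled Units and Periods

Consider a target unit $0$, donors $1,\dots,p$, and an intervention after period $n$. Theorem 4.1 of [1] takes the time factors to be i.i.d. Our lower bounds hold under this assumption, even when the target is drawn from the same population as its donors.

**Corollary 4.1.** *For every $p\ge1$, there are a latent function $g$ as in Property 1.1 and distributions for $\theta$ and $\rho$ with the following property. If all factors are drawn independently and $N-n\ge20p\log(200p)$, then with probability at least $4/5$,*

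$$\min_{\beta\in\mathbb R^p}\ \max_{n<i\le N}\Big|A_{i0}-\sum_{k=1}^p\beta_kA_{ik}\Big|\ge\frac{c}{\nu(I_p)}.$$

*Proof.* Take the $20p\times10p$ panel of Proposition 2.1, and sample its rows and columns uniformly with replacement. The target's column recurs among the donors with probability at most $1/10$. Some row is absent after the intervention with probability at most $20p\,e^{-(N-n)/(20p)}\le1/10$. Outside these events, the error is at least $c_0/\nu(I_{10p})$. Finally, $\nu(I_{10p})\le10^\zeta\nu(I_p)$ by Lemma 2.1. ∎

*Interpretation.* By Appendix E, the right side is $p^{-\chi(s)+o(1)}$ for fixed $K$. For fixed small $\epsilon$ and large $K$, it exceeds $\epsilon$ whenever $p\le\exp\{(c/\epsilon)^{K/(2\zeta)}\}$.

With noiseless, fully observed donors, the bound applies to convex SC, to ridge regression, and to PCR (robust synthetic control [8]) with any number of components. Each of these returns a linear combination of the donor columns.

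### 4.2 Nonlinear Synthetic Controls Exist

Write $A_{i,-j}$ for row $i$ with entry $j$ removed.

**Proposition 4.1.** *Let $\zeta\le1$ and $\epsilon\le1$. In any panel, all but $(C/\epsilon)^{2K/\zeta}$ units $j$ admit a function $F_j$, $1$-Lipschitz for $\|\cdot\|_\infty$, such that $\max_i|A_{ij}-F_j(A_{i,-j})|\le\epsilon$.*

*Proof.* Choose a net of at most $(C/\epsilon)^{K/\zeta}$ points such that rounding to the net changes each $f_k$ by at most $\epsilon/4$. For each pair $z,z'$ of net points, mark one unit that maximizes $|f_k(z)-f_k(z')|$. If $j$ is unmarked, then for all periods $i,i'$,

$$|A_{ij}-A_{i'j}|\le\|A_{i,-j}-A_{i',-j}\|_\infty+\epsilon.$$

McShane's formula $F_j(y)=\min_{i'}\{A_{i'j}+\|y-A_{i',-j}\|_\infty\}$ now gives $A_{ij}-\epsilon\le F_j(A_{i,-j})\le A_{ij}$. ∎

## 5 Conclusion

**Summary of contributions.** In the latent variable model of [1], the approximate rank governs how many units lack a synthetic control in mean square. For accuracy in every period, a polynomial loss is unavoidable at every smoothness level. In high dimension, the number of exceptions can be exponential in a power of the rank.

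**Implication for modeling.** Outside the smooth regime, a per-period guarantee with a moderate number of donors needs an additional ingredient. Regularity across units is one option, and nonlinear combinations of donors are another.

## Appendix A. Related Works

**Synthetic controls and nonlinear factor models.** The follow-up work [9] sharpens the out-of-sample analysis of PCR, taking a linear relation between target and donors as given. Xu [4], Xiang et al. [10] and Feng [11] study the estimation of smooth latent variable matrices from noisy data. Our question concerns the noiseless matrix, and the obstruction applies to an oracle that knows it.

**Reduced bases and column selection.** Suppose that a compact set has Kolmogorov widths $O(m^{-s})$. Spans of $m$ of its own elements attain the same rate in Hilbert space [5]; see [12] for a recent refinement. In a Banach space they attain $m^{1/2-s+\eta}$ for every $\eta>0$ [6, Corollary 4.2]. The square-root loss is necessary for general compact sets [6, Section 5], and related lower bounds hold for column selection in general matrices [13, 14].

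Those examples are not required to be smooth. The one in [6] consists of scaled coordinate vectors, which in our setting are disjoint bumps and yield only $m^{-s}$. What is new here is that a loss occurs within the Hölder class, and how large it can be.

**Techniques.** The link between codes and low-rank approximations of the identity is well known [15]. The cost $\nu$ is a variant of the nuclear quasi-norms in [16]. The recursion behind Theorem 3.2(a) composes hash functions in the manner of Wegman and Carter [17]. Handling a polynomial one variable at a time is the idea of the sum-check protocol [18]. We have not seen these ideas used to build exactly biorthogonal systems of Hölder functions.

## Appendix B. Proofs of Lemma 2.1 and Proposition 2.1

### B.1 Proof of Lemma 2.1

For (a), let $Q$ list the distinct rows of $B$ and let $P$ select among them. Conversely, any admissible factorization has $\|B\|_\infty\le\|Q\|_\infty$. For (b), apply the operation to $P$ or to $Q$. For (d), take tensor products of factorizations.

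For (c), take admissible factorizations $PQ$ and $P'Q'$ with costs $a,a'>0$. Put $Z=a^\tau+a'^\tau$ and $\lambda=a^\tau/Z$. Then

$$PQ+P'Q'=\begin{pmatrix}\lambda P&(1-\lambda)P'\end{pmatrix}\begin{pmatrix}Q/\lambda\\Q'/(1-\lambda)\end{pmatrix}$$

is admissible. Since $(1-\tau)/s=\tau$, its cost is $(Z^{1/s}Z)^s=Z^{1/\tau}$. Induction covers finite sums. For a convergent series, the cost of the remainder tends to zero by (a). ∎

### B.2 Helper Lemma

**Lemma B.1.** *There is $c_1=c_1(\zeta,\mathcal L)\in(0,1]$ such that $c_1Q$ is a panel whenever $\sum_i\|Q_{i,\cdot}\|_\infty^{1/s}\le1$.*

*Proof.* Write $|x|=\|x\|_2/\sqrt K$. This normalization keeps the constants independent of $K$.

**Step 1: placing the periods.** Put $h_i=\frac1{10}\|Q_{i,\cdot}\|_\infty^{1/\zeta}$, and order the rows so that $h_1\ge h_2\ge\cdots$. Then $\sum_i(10h_i)^K\le1$.

For $h>0$, the ball $\{|x|<h\}$ has volume at most $(2\pi e)^{K/2}h^K<(5h)^K$. Balls of radii $2h_i$ therefore cannot cover the cube. We may thus choose $\theta_1,\theta_2,\ldots\in[0,1)^K$ in turn, with $|\theta_i-\theta_{i'}|\ge2h_{i'}$ for all $i'<i$. The open balls $\{|x-\theta_i|<h_i\}$ are disjoint, and none contains another center.

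**Step 2: a smooth bump.** Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Set $u(x)=|x|^2$ and $\psi=\phi\circ u$. Let $\|\nabla^k\psi(x)\|_1$ be the sum of $|\partial_{i_1}\cdots\partial_{i_k}\psi(x)|$ over all index tuples.

On $\{|x|\le1\}$ we have $\|\nabla u\|_1\le2$ and $\|\nabla^2u\|_1=2$, and the higher derivatives of $u$ vanish. Faà di Bruno's formula gives

$$\|\nabla^k\psi(x)\|_1\le\sum_\pi2^{|\pi|}\sup|\phi^{(|\pi|)}|,$$

where $\pi$ runs over the set partitions of $\{1,\dots,k\}$ and the supremum is over $[0,1]$. This bound does not involve $K$. Using it for $k=\ell$ and $k=\ell+1$, we get

$$\|\nabla^\ell\psi(x)-\nabla^\ell\psi(x')\|_1\le C\min\{1,\|x-x'\|_\infty\}\le C\|x-x'\|_\infty^{\zeta-\ell}.$$

By scaling, every function $h^\zeta\psi((\cdot-\theta)/h)$ satisfies (1) with $C$ in place of $\mathcal L$.

**Step 3: the units.** Define

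$$f_j(x)=c_1\sum_{i:\,h_i>0}Q_{ij}\,\psi\big((x-\theta_i)/h_i\big).$$

Then $f_j(\theta_i)=c_1Q_{ij}$. Also $|Q_{ij}|\le(10h_i)^\zeta\le1$, so $|f_j|\le1$. For any pair $x,x'$, at most two bumps contribute to (1). Hence (1) holds once $2c_110^\zeta C\le\mathcal L$. ∎

### B.3 Proof of Proposition 2.1

**Lower bound.** Take an admissible factorization of $I_m$ with cost $a\le2\nu(I_m)$, and order the rows of its right factor by decreasing norm. The $i$-th row then has norm at most $ai^{-s}$. Separating the first $m$ rows gives $I_m=P'Q'+R$, with $\|R\|_\infty\le am^{-s}$. Hence

$$I_m=PQ,\qquad P=\tfrac12\begin{pmatrix}P'&I_m\end{pmatrix},\qquad Q=2\begin{pmatrix}Q'\\R\end{pmatrix}.$$

This factorization is admissible and has inner dimension $2m$. Its cost is at most $2^{1+s}a\le a':=2^{2+\zeta}\nu(I_m)$.

By Lemma B.1, $A=c_1Q/a'$ is a panel, and $PA=(c_1/a')I_m$. For all $j$ and $\beta$,

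$$\Big\|A_{\cdot,j}-\sum_{k\ne j}\beta_kA_{\cdot,k}\Big\|_\infty\ge\Big|P_{j,\cdot}\Big(A_{\cdot,j}-\sum_{k\ne j}\beta_kA_{\cdot,k}\Big)\Big|=\frac{c_1}{a'}.$$

**Upper bound.** In this paragraph, constants may depend on $K$. Suppose that $\min_j\operatorname{err}_j(A)>\epsilon$. Duality between $\ell_\infty$ and $\ell_1$ gives a matrix $P$, with rows of $\ell_1$-norm at most one, such that $PA=\epsilon I_m$.

Let $A^{(n)}$ be the approximation in (2) with $b=2^n$, and put $A^{(-1)}=0$. Each column of $A^{(n)}-A^{(n-1)}$ samples a function that, on each dyadic cube of side $2^{-n}$, is a polynomial of degree at most $\ell$ bounded by $C2^{-n\zeta}$. Expand it in the monomials $(2^n(x-z))^\kappa$, where $z$ is the center of the cube. By equivalence of norms on polynomials, the coefficients are at most $C2^{-n\zeta}$.

There are $C2^{nK}$ such local monomials in total. At most $C$ are nonzero at any point, and each is bounded by one. Therefore

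$$\nu(A^{(n)}-A^{(n-1)})\le C(2^{nK})^s2^{-n\zeta}=C.$$

Stop at the first $n$ with $2^{nK}\ge m$. The remainder $P(A-A^{(n)})$ has $m$ rows and entries at most $Cm^{-s}$, so it also costs at most $C$. By Lemma 2.1(b), $\epsilon I_m$ is a sum of $O(\log m)$ matrices of bounded cost. Lemma 2.1(c) gives $\epsilon\,\nu(I_m)\le C(\log m)^{1+s}$. ∎

## Appendix C. Proof of Proposition 2.2

**Step 1: units and evaluation sets.** Index the rows and columns of $I_m$ by the polynomials in $\mathbb F_q[x_1,\dots,x_t]$ of degree less than $D$ in each variable. There are $m=q^{D^t}$ of them.

Consider the tower $\mathbb F_q\subset\mathbb F_{q^2}\subset\mathbb F_{q^4}\subset\cdots$, and list the elements of its union so that each field is an initial segment. For $n\ge0$, let $S_n$ consist of the first $\sigma_n=2^n\sigma$ elements. Let $F_n$ be the smallest field of the tower that contains $S_n$. Either $F_n=\mathbb F_q$, or the preceding field has fewer than $\sigma_n$ elements. In both cases,

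$$|F_n|\le q\sigma_n^2.$$

Define real $m\times m$ matrices by

$$G_n(f,f')=\mathbb P_{x\in S_n^t}\big(f(x)=f'(x)\big),$$

where $x$ is uniform. The diagonal entries equal one. By the Schwartz–Zippel lemma, the others are at most $tD/\sigma_n$. Thus

$$I_m=G_0+\sum_{n\ge1}(G_n-G_{n-1}).\tag{3}$$

**Step 2: the first term.** For fixed $x\in S_0^t$, row $f$ of the matrix $\mathbb 1\{f(x)=f'(x)\}$ depends only on $f(x)\in F_0$. The matrix $G_0$ is an average of $\sigma^t$ such matrices. By Lemma 2.1(a) and (c),

$$\nu(G_0)\le(\sigma^t\cdot q\sigma^2)^s\le(q^D\sigma^w)^s.\tag{4}$$

**Step 3: enlarging one coordinate.** Fix $n\ge1$. For $0\le i\le t$, let $G_{n,i}$ be the matrix of agreement probabilities when $x$ is uniform on $S_n^i\times S_{n-1}^{t-i}$. Then $G_{n,0}=G_{n-1}$ and $G_{n,t}=G_n$.

Fix $i\ge1$. The coordinates other than $x_i$ have the same distribution under $G_{n,i}$ and $G_{n,i-1}$. Denote them by $z$, and let $f_z\in F_n[y]$ be the univariate polynomial obtained by substituting $z$ into $f$. Then $G_{n,i}-G_{n,i-1}$ is the average, over at most $\sigma_n^{t-1}$ values of $z$, of the matrices

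$$H_z(f,f')=\mathbb P_{y\in S_n}\big(f_z(y)=f'_z(y)\big)-\mathbb P_{y\in S_{n-1}}\big(f_z(y)=f'_z(y)\big).$$

Each $H_z$ has two properties.

- *Its entries are small.* If $f_z=f'_z$ as polynomials, both probabilities equal one and the entry is zero. Otherwise $f_z-f'_z$ has fewer than $D$ roots, and both probabilities lie in $[0,D/\sigma_{n-1}]$. Hence $\|H_z\|_\infty\le2D/\sigma_n$.
- *It has few distinct rows.* Row $f$ depends only on $f_z$, which takes at most $|F_n|^D\le(q\sigma_n^2)^D$ values.

Lemma 2.1(a) and (c) now give

$$\nu(G_{n,i}-G_{n,i-1})\le\big(\sigma_n^{t-1}(q\sigma_n^2)^D\big)^s\,\frac{2D}{\sigma_n}=(q^D\sigma_n^w)^s\,\frac{2D}{\sigma_n}.$$

**Step 4: summing.** Since $t\le w<1/s$, we have $t^s\le(1/s)^s<2$. Summing over the $t$ coordinates and using $sw\le1-\gamma$, we obtain

$$\nu(G_n-G_{n-1})\le t^{1+s}(q^D\sigma_n^w)^s\,\frac{2D}{\sigma_n}\le4(q^D\sigma^w)^s\,\frac{tD}{\sigma}\,2^{-\gamma n}.\tag{5}$$

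Apply Lemma 2.1(c) to (3), using (4) and (5). Here $s<1$, so $\tau\in(1/2,1)$, and the geometric series is bounded in terms of $\gamma$ alone. ∎

## Appendix D. Proof of Proposition 3.1

**Upper bounds.** Apply (2) with $b=\lfloor(m/2)^{1/K}/(\ell+1)\rfloor$. If $b=0$, take $A^{\rm lr}=0$ instead. In either case, $\operatorname{rank}A^{\rm lr}\le m/2$ and $\|E\|_\infty\le Cm^{-s}$.

Let $\Pi$ be the orthogonal projection onto the kernel of $A^{\rm lr}$, so that $\operatorname{tr}\Pi\ge m/2$. When $\Pi_{jj}>0$, put $u^{(j)}=\Pi_{\cdot,j}/\Pi_{jj}$. Its $j$-th entry is one, so $Au^{(j)}=Eu^{(j)}$ is the residual of a synthetic control for unit $j$.

Some $j$ has $\Pi_{jj}\ge1/2$. For this $j$ we have $\|u^{(j)}\|_2^2=1/\Pi_{jj}\le2$, and hence $\|Eu^{(j)}\|_\infty\le\sqrt{2m}\,\|E\|_\infty$. This bounds $\mathcal E(m)$.

Next, $\sum_j\|E\Pi_{\cdot,j}\|_2^2\le Nm\|E\|_\infty^2$ and $\sum_j\Pi_{jj}^2\ge m/4$. Some $j$ with $\Pi_{jj}>0$ therefore has $\|Eu^{(j)}\|_2^2\le4N\|E\|_\infty^2$. This bounds $\mathcal E_{\rm rms}(m)$.

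**Lower bound.** Let $N\in[m,2m)$ be a power of two, and let $H$ consist of $m$ columns of an $N\times N$ Hadamard matrix. By Lemma B.1, $c_1N^{-s}H$ is a panel. Its columns are orthogonal, so every unit has root-mean-square error $c_1N^{-s}$. ∎

## Appendix E. Proofs of Theorems 3.1 and 3.2

### E.1 Proof of Theorem 3.1

**Lower bound.** Fix $\Lambda>1$, and let $R=K/\zeta=1/s$ tend to infinity. We apply Proposition 2.2 with $q=2$, with $\sigma$ the power of two in $[R^2,2R^2)$, and with

$$D=\Big\lceil\frac{R}{\log^2R}\Big\rceil,\qquad t=\Big\lfloor\frac{R\Lambda}{\log_2\sigma}\Big\rfloor-3D=(1+o(1))\frac{R\Lambda}{2\log_2R}.$$

For large $K$ we have $t\ge1$ and $D\ge2$, and moreover

$$sw\le\frac{\Lambda}{\log_2\sigma}\le\frac12,\qquad tD\le R^2\le\sigma,\qquad2^D\sigma^w\le\sigma^{t+3D}\le2^{R\Lambda}.$$

Thus $m=2^{D^t}$ satisfies $\nu(I_m)\le2C_{1/2}2^\Lambda$. Also $t\log_2D=(1+o(1))R\Lambda/2$, so $\log m\ge2^{R(\Lambda-1)/2}$ for large $K$.

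Put $c=c_0/(8C_{1/2})$. Given $\epsilon<c$, choose $\Lambda$ so that $2^{\Lambda-1}=c/\epsilon$. Then

$$\nu(I_m)\le\frac{c_0}{2\epsilon}\qquad\text{and}\qquad m\ge\exp\{(c/\epsilon)^{K/(2\zeta)}\}.$$

Proposition 2.1 gives $\mathcal E(m)\ge2\epsilon$, and hence $M(\epsilon)\ge m$.

**Upper bound.** Use (2) with $\|E\|_\infty\le\epsilon/4$ and rank $r\le(C/\epsilon)^{K/\zeta}$. The columns of $A^{\rm lr}$ lie in the ball of radius two in an $r$-dimensional normed space. That ball is covered by $(1+16/\epsilon)^r$ balls of radius $\epsilon/4$.

Two units whose approximations share a ball differ by at most $\epsilon$ in every period. Hence at most $(1+16/\epsilon)^r$ units lack such a match. For large $K$, the factor $\log(1+16/\epsilon)$ is absorbed by enlarging $C$. ∎

### E.2 Proof of Theorem 3.2

**Existence of the exponent.** The cost is defined for every $s>0$ and depends on no other parameter. By Lemma 2.1, $\nu(I_m)$ is nondecreasing and submultiplicative in $m$, and it lies in $[1,m^s]$. For each $k\ge2$ it follows that $\nu(I_m)\le\nu(I_k)^{\lceil\log m/\log k\rceil}$. Therefore

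$$\chi(s):=\lim_{m\to\infty}\frac{\log\nu(I_m)}{\log m}=\inf_{k\ge2}\frac{\log\nu(I_k)}{\log k}\in[0,s]$$

exists. Proposition 2.1 gives $\mathcal E(m)=m^{-\chi(s)+o(1)}$.

**Part (a).** The inequality $\chi\ge s-1/2$ follows from Proposition 3.1.

For the upper bound, put $\lambda=s/(1+s+\chi)$ and $D=\lceil1/\lambda\rceil$. Let $q$ be the power of two in $[m^\lambda,2m^\lambda)$. Since $q^D\ge m$, we may index the units by distinct univariate polynomials over $\mathbb F_q$ of degree less than $D$. Set $G(f,f')=\mathbb P_{x\in\mathbb F_q}(f(x)=f'(x))$.

The matrix $G$ is an average of $q$ matrices, each obtained from $I_q$ by selecting rows and columns with repetition. Hence $\nu(G)\le q^s\nu(I_q)$. The entries of $I_m-G$ are at most $D/q$ in absolute value, so $\nu(I_m-G)\le m^sD/q$. By Lemma 2.1(c),

$$\nu(I_m)\le2^{1+s}\max\{q^s\nu(I_q),\ m^sD/q\}.$$

Taking logarithms and letting $m\to\infty$, we get

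$$\chi\le\max\{\lambda(s+\chi),\ s-\lambda\}=\frac{s(s+\chi)}{1+s+\chi}.$$

This rearranges to $\chi^2+\chi\le s^2$, that is, $\chi\le\sqrt{s^2+1/4}-1/2$. Finally, $\sqrt{s^2+1/4}\le s+1/(8s)$.

**Part (b).** Apply Proposition 2.2 with $t=v+1$ and $\sigma=1$, and let $q\to\infty$. Here $w=v+2D<1/s$, so $\nu(I_m)=O(q^{sD})$ along the sequence $m=q^{D^{v+1}}$. Hence $\chi(s)\le sD^{-v}$.

As $R=1/s\to\infty$, choose $D=\lfloor R/\log R\rfloor$ and $v=\lceil R\rceil-1-2D$. Then $D^v=R^{(1-o(1))R}$, which gives $\chi(s)\le s^{(1-o(1))/s}$. ∎
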